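\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Tight Bounds for Zero-Error Estimation of Sparsity via Group Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many non-adaptive group tests are needed to estimate, without error and within a factor $\Delta$, the number $d\le D$ of defectives among $n$ items. For $\Delta$ bounded away from $1$ and any number $E$ of adversarially flipped results, we determine the answer up to a constant factor. It is $\Theta\big(\frac{D}{\Delta^2}\log\frac{2n}{D}+E\log_\Delta D+EG\big)$, where $G$ is an explicit difference of iterated logarithms. Without noise we also find the leading constant for almost linear matrices, those in which two items seldom share two tests. When $\Delta$ and $n/D$ are large and $D/\Delta^2$ exceeds a fixed power of $\ln\frac nD$, the best such matrix has $(e+o(1))\frac{D}{\Delta^2}\ln\frac nD$ rows. The lower bound is proved by packing columns of the matrix nearly disjointly.
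\end{abstract}

\section{Introduction}

An unknown vector $\mathbf x\in\{0,1\}^n$ marks $d$ of $n$ items as defective. We see only the vector $M\odot\mathbf x$, where $M\in\{0,1\}^{m\times n}$ is fixed in advance and
\[
(M\odot\mathbf x)_t=\bigvee_{i:\,M_{ti}=1}\mathbf x_i .
\]
The rows of $M$ are called tests. Given $D$ and $\Delta>1$, we say that $M$ \emph{$\Delta$-approximates} $d$ if some decoder returns, on every input with $d\le D$, a number $\hat d$ with
\begin{equation}\label{eq:crit}
d/\Delta\le\hat d\le\Delta d .
\end{equation}
In the noisy version an adversary may first introduce up to $e_0$ false positives and $e_1$ false negatives. Only $E=e_0+e_1$ will matter, and $m^*$ denotes the least possible number of tests. We assume $\Delta^2<D\le n$, since otherwise the task is only to decide whether $d=0$. We put
\[
k=\lceil D/\Delta^2\rceil-1,\qquad\text{so that}\qquad k\ge1,\quad D/2\le\Delta^2k<D .
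\]

If a constant probability of failure is allowed, $\Theta(\log n)$ random tests are necessary and sufficient for constant $\Delta$ \cite{DM,BCHHO}. The zero-error problem was posed by Agarwal, Flodin and Mazumdar \cite{AFM}. They proved $m^*=\Omega(k\log\frac nD)$ and $m^*=O(\frac{\log D}{\log\Delta}D\log n+E\log D)$. Under noise, their sphere-packing argument adds a term of order $E\log(m/E)$ to the lower bound. For $E=0$ and $\Delta$ bounded away from $1$, Bshouty and Haddad-Zaknoon \cite{BH} lowered the upper bound to $O(k(\log\frac nD+\log\Delta))$. These results leave a gap of $k\log\Delta$, and they determine neither the cost of noise nor the leading constant.

The problem is close to that of list-decoding superimposed codes \cite{DR}, also studied as selectors and list-disjunct matrices \cite{DGV,Ch,NPR}. Three constants occur in that literature, measured here in units of $k\ln\frac nD$ tests. Counting outcomes gives the lower bound $1/\ln2\approx1.44$. Random defective sets lead to $1/\ln^22\approx2.08$, as in the work of M\'ezard and Toninelli on two-stage testing \cite{MT}. The worst-case random coding bound of D'yachkov, Vorob'ev, Polyansky and Shchukin \cite{DVPS}, for large strength and list size, corresponds to $e\approx2.72$. We know of no earlier converse that reaches $e$.

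Section~\ref{sec:prelim} restates approximability as a covering condition. In Section~\ref{sec:noiseless} we prove that almost linear matrices need $ek\ln\frac nD-O(k)$ rows, and that this is asymptotically attained for large $\Delta$. The lower bound assumes no randomness in $M$ and no regularity of its rows or columns. We do not prove it for matrices that fail to be almost linear.

Section~\ref{sec:noise} concerns all matrices. For $\Delta$ bounded away from $1$ we show that
\begin{equation}\label{eq:main}
m^*=\Theta\Big(k\log\frac{2n}D+E\log_\Delta D+EG\Big),\qquad
G=\max\Big\{0,\ \log^*k-\log^*\Big(\log\frac{2n}D+\frac Ek\Big)\Big\}.
\end{equation}
The case $E=0$ closes the gap in \cite{BH}. The last term can dominate. For $D=n$ and $\Delta=n^{1/4}$, the answer is $\Theta(\sqrt n)$ without noise and $\Theta(\sqrt n\log^*n)$ with $\sqrt n$ errors. Table~\ref{tab} compares the bounds.

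\begin{table}[!ht]
\centering
\caption{Bounds on the Number of Tests}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Earlier lower bound & Earlier upper bound & This paper\\ \hline
No noise & $\Omega(k\log\frac nD)$ & $O(k\log\frac nD+k\log\Delta)$ & $\Theta(k\log\frac{2n}D)$\\ \hline
No noise, almost linear$^\dagger$ & $(\frac1{\ln2}-o(1))k\ln\frac nD$ & --- & $(e+o(1))k\ln\frac nD$\\ \hline
$E$ errors & $\Omega(k\log\frac nD+E\log\frac mE)$ & $O(\frac{\log D}{\log\Delta}D\log n+E\log D)$ & $\Theta(k\log\frac{2n}D+E\log_\Delta D+EG)$\\ \hline
\end{tabular}

\smallskip
$^\dagger$In the range of Corollary~\ref{cor}, with $\Delta\to\infty$.
\end{table}

\section{Preliminaries and a Covering Condition for Approximability}\label{sec:prelim}

The symbols $\log$ and $\ln$ denote the binary and natural logarithms, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. Divergence and mutual information are in nats. For a set $S$ of items, $N(S)$ is the set of tests that contain an item of $S$. A set of tests \emph{covers} item $i$ if it contains $N(\{i\})$.

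We use two standard inequalities. A binomial variable of mean $\theta$ exceeds $2\theta$ with probability at most $e^{-\theta/3}$ (Chernoff). For increasing events of independent bits, the probability of the intersection is at least the product of the probabilities (Harris \cite{Ha}).

The following is a reformulation of the conditions in \cite{AFM}.

\begin{lemma}\label{lem:cond}
$M$ $\Delta$-approximates $d$ under $E$ errors if and only if, for every set $S$ of at most $k$ items and every set $F$ of at most $E$ tests, $N(S)\cup F$ covers at most $\Delta^2|S|$ items.
\end{lemma}
\begin{proof}
Suppose more items are covered. Choose among them a set $S'\supseteq S$ of size $\lfloor\Delta^2|S|\rfloor+1\le D$. Split $N(S')\setminus N(S)\subseteq F$ into two parts of sizes at most $e_0$ and $e_1$. Adding the first part to $N(S)$ gives the same observation as deleting the second from $N(S')$. No $\hat d$ satisfies \eqref{eq:crit} for both sets.

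Conversely, let the decoder find a smallest set $S$ consistent with the observation and return $\Delta|S|$. The true set $S'$ satisfies $|S|\le|S'|$ and $|N(S')\setminus N(S)|\le E$. If $|S|\le k$, the condition gives $|S'|\le\Delta^2|S|$. If $|S|>k$, then $|S'|\le D\le\Delta^2|S|$. In both cases \eqref{eq:crit} holds.
\end{proof}

When $E=0$, it is enough to count the items that lie in no negative test, cap the count at $D$, and divide by $\Delta$.

\section{Defective Approximation without Noise}\label{sec:noiseless}

In this section $E=0$, $\Lambda=\ln(n/D)$, and $C$ is a sufficiently large absolute constant, which we do not optimize.

\begin{definition}
A test is \emph{large} if it contains more than $\Lambda^2n/k$ items. Let $\omega(M)$ be the fraction of the $n^2$ ordered pairs of items that lie together in two or more tests that are not large. We call $M$ \emph{almost linear} if $\omega(M)\le1/(k\Lambda^C)$.
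\end{definition}

For comparison, suppose that $m=O(k\Lambda)$ and that any two tests overlap by at most a constant times as much as independent tests of the same sizes would. Then $\omega(M)=O(\Lambda^{10}/k^2)$, which is far below the threshold when $k$ is a power of $n$.

\begin{theorem}\label{thm:lower}
Let $\Delta>1$, $\Lambda\ge C$ and $k\ge\Lambda^C$. Every almost linear matrix that $\Delta$-approximates $d$ has
\[
m\ge ek\ln\frac nD-Ck .
\]
\end{theorem}

We look for $k$ items whose tests cover many others. Suppose a test contains $a$ of the chosen items on average and is positive with probability $\beta$. Its contribution to the negative logarithm of the covered fraction will be $\frac ak\ln\frac1\beta$. Independent choices give $\beta=1-e^{-a}$, and then $a\ln\frac1\beta$ can reach $\ln^22$. Disjoint columns would give $\beta=a$, and $a\ln\frac1a\le1/e$. We therefore bias each choice toward tests that are still negative. Part of a column, which we call its core, may vary too little to be biased. That part turns out to be cheap to cover outright.

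The biased process is a variant of the semi-random packing method \cite{Ro,ABKV}. The extraction of cores is modeled on spread approximations \cite{ALWZ,KZ}. The next lemma balances the two effects for one test, with $f$ the fraction of its occurrences that lie in cores.

For $\beta\in(0,1)$ and $f\in[0,1]$ define
\[
c=\min\Big\{\beta,\frac{1-\beta}{e-1}\Big\},\qquad g(y)=1-y+(1-f)\min\{y,c\},\qquad T_f(\beta)=\int_0^\beta\frac{dy}{g(y)} .
\]
Note that $c\le1/e$ and $c\le1-\beta$. On $[0,\beta]$ the function $g$ is nonincreasing and
\begin{equation}\label{eq:g}
1-y\le g(y)\le2(1-y).
\end{equation}

\begin{lemma}\label{lem:one}
For every $a>0$ and $f\in[0,1]$ there is $\beta\in(0,1)$ such that
\begin{itemize}
\item[(a)] $a/2\le T_f(\beta)\le a$;
\item[(b)] $\ln\frac1{1-c}\le\min\{1/2,\ 0.253/a\}$;
\item[(c)] $0.255f+(1-f)\,a\ln\frac1\beta\le1/e$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $T_0(\beta)=c-\ln(1-\beta+c)$ and $T_1(\beta)=-\ln(1-\beta)$. Both are continuous and run from $0$ to $\infty$, so we can choose $\beta$ with
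\[
(1-f)T_0(\beta)+fT_1(\beta)=a .
\]
Convexity of $1/x$ gives $T_f\le a$. Also $T_0\le T_1$, so $a\le T_1$, and \eqref{eq:g} gives $T_f\ge T_1/2$. This proves (a).

Since $c\le1/e$, we have $\ln\frac1{1-c}\le c+0.68c^2<1/2$. Put $v=1-\beta$. Then $c\le0.582v$ and $a\le\ln\frac1v$, so
\[
a\ln\tfrac1{1-c}\le(0.582+0.231v)\,v\ln\tfrac1v .
\]
For $v\le0.45$ the right side is at most $0.686/e<0.253$. For $v\ge0.45$ we have $v\ln\frac1v\le0.36$ and $v^2\ln\frac1v\le\frac1{2e}$, so it is again below $0.253$. This proves (b).

For (c), put $L=\ln\frac1\beta$ and $\Phi(\beta)=1/(eL)$. We claim that $T_0\le\Phi$. For $\beta\le1/e$ we have $T_0=\beta$, and the claim is $\beta L\le1/e$. On $[1/e,1)$ both functions start with value $1/e$ and slope $1$. There $L\le1$ and $(e^L-1)^2\ge L^2e^L\ge eL^3$, so
\[
T_0''=\frac1{\beta^2(e^L-1)^2}\le\frac{2-L}{e\beta^2L^3}=\Phi''.
\]
The claim follows. With the standard inequality $\ln\beta\,\ln(1-\beta)\le\ln^22$, it gives $aL\le(1-f)/e+f\ln^22$. Hence the left side of (c) is at most
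\[
(1-f)^2/e+f(1-f)(\ln^22+0.255)+0.255f^2 .
\]
This is at most $1/e$, because $\ln^22+0.255<0.7355<2/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $m\le3k\Lambda$. The constants in $O(\cdot)$ are absolute and do not depend on $C$. Put
\[
s=k-4\lceil k/\Lambda\rceil,\qquad w=6\Lambda^3,\qquad \eta=\Lambda^{-13}.
\]

\noindent\textbf{Cleaning:} A sample of $\lceil k/\Lambda\rceil$ independent uniform items misses a given large test with probability at most $e^{-\Lambda}$. Some sample thus misses at most $me^{-\Lambda}\le k/\Lambda$ large tests. Adding an item from each of them gives a set $S_0$ of at most $2\lceil k/\Lambda\rceil$ items that meets every large test.

Delete the large tests. An item now lies in at most $3\Lambda^3$ tests on average. Delete the items that lie in more than $w$ tests, of which there are at most $n/2$. Next, while some test contains at least one but fewer than $n/(4m)$ surviving items, delete those items. At least $n/4$ items survive. Finally, delete the empty tests.

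Identify each surviving item with its set of surviving tests, and let $\mu$ be the law of a uniform surviving item $A$. Put $p_t=\mu(t\in A)$, and let $A'$ be an independent copy of $A$. Then
\begin{equation}\label{eq:clean}
|A|\le w,\qquad\frac1{12k\Lambda}\le p_t\le\frac{4\Lambda^2}k,\qquad\Pr(|A\cap A'|\ge2)\le\frac{16}{k\Lambda^C}.
\end{equation}

\noindent\textbf{Cores:} Put $a_t=sp_t$, $r_t=\min\{1,0.255/a_t\}$, $r(Y)=\sum_{t\in Y}r_t$ and $\lambda=w\Lambda/k$. We construct a random set $H$ of at most $k/\Lambda$ tests, jointly distributed with $A$, such that $X=A\setminus H$ satisfies
\begin{equation}\label{eq:core}
\EE\,e^{r(X\cap Y)}\le e^{\lambda|Y|}\ \text{ for every fixed }Y,\qquad I(A;H)\le1+\EE\,r(A\cap H).
\end{equation}
The set $A\cap H$ is the core of $A$.

Start with $\sigma_1=\mu$. Given a nonzero measure $\sigma_i\le\mu$ of total mass $|\sigma_i|$, choose $H_i$ to maximize
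\[
e^{-\lambda|H|}\sum_A\sigma_i(A)\,e^{r(A\cap H)} .
\]
Let $\pi_i$ be the probability measure proportional to $\sigma_i(A)e^{r(A\cap H_i)}$. Set $\sigma_{i+1}=\sigma_i-\alpha_i\pi_i$, with $\alpha_i$ as large as nonnegativity allows. The support shrinks at each step, so we end with $\mu=\sum_i\alpha_i\pi_i$. Draw $i$ with probability $\alpha_i$, draw $A$ from $\pi_i$, and let $H=H_i$.

Comparing $H_i$ with $\emptyset$ gives $\lambda|H_i|\le w$, which is the size bound. Comparing it with $H_i\cup Y$ gives the first part of \eqref{eq:core}. For the second part, note that $\pi_i(A)/\mu(A)\le e^{r(A\cap H_i)}/|\sigma_i|$ and $\alpha_i=|\sigma_i|-|\sigma_{i+1}|$. Therefore
\[
I(A;H)\le\sum_i\alpha_i\,\mathrm{KL}(\pi_i\|\mu)\le\EE\,r(A\cap H)+\int_0^1\ln\frac1x\,dx ,
\]
and the integral equals $1$.

Let $f_t=\Pr(t\in H\mid t\in A)$. Apply Lemma~\ref{lem:one} to $(a_t,f_t)$, obtaining $\beta_t$, $c_t$ and $g_t$. For a positive function $F$, Jensen's inequality gives $\ln\EE_\mu F\ge\EE_\pi\ln F-\mathrm{KL}(\pi\|\mu)$. Take $\pi$ to be the law of $A$ given $H$, take $F(A)=\prod_{t\in A\setminus H}\beta_t$, and average over $H$. By \eqref{eq:core} and Lemma~\ref{lem:one}(c), some value $H^*$ of $H$ satisfies
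\begin{equation}\label{eq:Hstar}
\ln\EE_\mu\prod_{t\in A\setminus H^*}\beta_t\ \ge\ -1-\sum_tp_t\Big(f_tr_t+(1-f_t)\ln\frac1{\beta_t}\Big)\ \ge\ -1-\frac m{es}.
\end{equation}

\noindent\textbf{The packing process:} Let $y_t$ solve $y'=T_{f_t}(\beta_t)\,g_t(y)/s$ on $[0,s]$ with $y_t(0)=0$. Then $y_t(s)=\beta_t$. Put $v_t=1-y_t$, and for $j=0,\dots,s-1$ define
\[
\rho_t(j)=1-\frac{v_t(j+1)}{v_t(j)},\qquad z_t(j)=\frac{p_t\,g_t(y_t(j))}{v_t(j)},\qquad\gamma_t(j)=\min\Big\{1,\frac{c_t}{y_t(j)}\Big\},
\]
with $\gamma_t(0)=1$. We omit $j$ when it is clear. Lemma~\ref{lem:one}(a), \eqref{eq:g} and the monotonicity of $g_t$ give
\begin{equation}\label{eq:rho}
p_t/3\le1-e^{-p_t/2}\le\rho_t\le z_t\le2p_t .
\end{equation}

The process keeps a set $V_j$ of \emph{vacant} tests. Initially all tests are vacant. At step $j$ define
\[
\phi_t=1-\gamma_t+\gamma_t\frac{\one[t\in V_j]}{v_t},\qquad W=\prod_{t\in X}\phi_t .
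\]
Taking expectations over $(A,X)$ only, put $Z=\EE W$, $Z_t=\EE[W\one_{t\in A}]$ and $Z_{ut}=\EE[W\one_{u,t\in A}]$.

Draw $(A,X)$ from its law multiplied by $W/\max\{1,Z\}$, and draw nothing with the remaining probability. Reject the draw if $A$ contains tests $u\ne t$ with $Z_{ut}>\Lambda^{-20}/k$. Let $A^{(j)}$ be the accepted item, or $\emptyset$ if there is none. Let $\nu_t$ be the probability, given the past, that $t\in A^{(j)}$. Now form $K_j\subseteq V_j$, using one independent coin for each $t\in V_j$.
\begin{itemize}
\item If $\nu_t\ge\rho_t$, the coin has bias $\rho_t/\nu_t$. We put $t$ in $K_j$ when $t\in A^{(j)}$ and the coin shows heads.
\item If $\nu_t<\rho_t$, the coin has bias $\frac{\rho_t-\nu_t}{1-\nu_t}\le\min\{\rho_t,2(\rho_t-\nu_t)\}$. We put $t$ in $K_j$ when $t\in A^{(j)}$ or the coin shows heads. On heads we call $t$ \emph{borrowed}.
\end{itemize}
Set $V_{j+1}=V_j\setminus K_j$, and write $\PP$ for the law of the whole run.

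Whatever the past, distinct vacant tests $u,t$ satisfy
\[
\PP(t\in K_j)=\rho_t,\qquad\PP(u,t\in K_j)\le\Lambda^{-20}/k+2\rho_u\rho_t=O(\Lambda^{-20}/k).
\]
Let $Y\subseteq V_j$ with $|Y|\le3w$, and let $t\in Y$. The Bonferroni inequalities, with \eqref{eq:clean} and \eqref{eq:rho}, show that given any past
\begin{equation}\label{eq:step}
\begin{aligned}
\PP(K_j\cap Y=\emptyset)&=(1+O(\eta/k))\prod_{u\in Y}(1-\rho_u),\\
\PP(K_j\cap Y=\{t\})&=(1+O(\eta/w))\,\rho_t\prod_{u\in Y\setminus\{t\}}(1-\rho_u).
\end{aligned}
\end{equation}
Let $\mathcal E$ be the event that at most $k/\Lambda$ tests are ever borrowed. We will prove that every set $B$ of at most $w$ tests satisfies
\begin{equation}\label{eq:goal}
\PP(\mathcal E\text{ and }B\cap V_s=\emptyset)\ge\frac13\prod_{t\in B}\beta_t .
\end{equation}

\noindent\textbf{Change of measure:} Fix $B$. For $t\in B$ draw independent times $\tau_t$ with $\Pr(\tau_t=j)=v_t(j)\rho_t(j)/\beta_t$. Since $\beta_t\ge1-e^{-sp_t/3}=\Omega(1/\Lambda)$, each of these probabilities is $O(\Lambda^3/k)$. So the times are distinct with probability $1-O(\eta)$, and we condition on this. Then run the process with step $j$ conditioned on $K_j\cap B=\{t:\tau_t=j\}$. Call the resulting law $\QQ$.

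Multiply \eqref{eq:step} over all steps, with $Y=B\cap V_j$. The second estimate is used at most $w$ times. A run that follows the times $\tau$ therefore has $\PP$-probability equal to its $\QQ(\cdot\mid\tau)$-probability times $(1+O(\eta))\prod_{t\in B}v_t(\tau_t)\rho_t(\tau_t)$. Summing over $\tau$ gives
\begin{equation}\label{eq:transfer}
\PP(\mathcal E\text{ and }B\cap V_s=\emptyset)\ge(1-O(\eta))\,\QQ(\mathcal E)\prod_{t\in B}\beta_t .
\end{equation}

Now let $|Y|\le2w$. Under $\QQ(\cdot\mid\tau)$, the probability that $Y\setminus B$ stays vacant through a step is a ratio of two probabilities in \eqref{eq:step}. Hence
\[
\QQ(Y\subseteq V_j)=(1+O(\eta))\,\QQ(\tau_t\ge j\text{ for all }t\in Y\cap B)\prod_{t\in Y\setminus B}v_t(j).
\]
Before the conditioning on distinct times, $\Pr(\tau_t\ge j)=1-y_t(j)/\beta_t\le v_t(j)$.

Call the \emph{independent model} the one in which each $t$ is vacant independently with probability $v_t(j)$. We have shown the following comparison. A polynomial with nonnegative coefficients and degree at most $2w$ in the indicators $\one[t\in V_j]$ has $\QQ$-mean at most $1+O(\eta)$ times its mean in the independent model. If it involves no test of $B$, its $\QQ$-mean is also at least $1-O(\eta)$ times that mean.

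\noindent\textbf{Few tests are borrowed:} Fix a step $j$ and let $\xi=253/255$. In the independent model $\phi_t$ has mean $1$ and second moment
\[
1+\frac{\gamma_t^2y_t}{1-y_t}\le\frac1{1-c_t}\le e^{\xi r_t}.
\]
The first inequality is immediate for $y_t\le c_t$. Otherwise $c_t<y_t\le1-c_t$, and it follows from $y_t(1-y_t)\ge c_t(1-c_t)$. The second inequality is Lemma~\ref{lem:one}(b). So for two pairs $(A,X)$ and $(A',X')$, the product of their weights has mean at most $e^{\xi r(X\cap A')}$ in the independent model.

Take the two pairs independent. By \eqref{eq:core},
\[
\EE\big[e^{r(X\cap A')}-1\big]\le e^{\lambda w}-1=O(\Lambda^7/k).
\]
Let $\mathcal I$ be the event $|A\cap A'|\ge2$. Then $\EE[\one_{\mathcal I}e^{r(X\cap A')}]\le\Pr(\mathcal I)+O(\Lambda^7/k)$. H\"older's inequality and \eqref{eq:clean} give, for $C$ large enough,
\begin{equation}\label{eq:J}
J:=\EE\big[\one_{\mathcal I}\,e^{\xi r(X\cap A')}\big]\le\Big(\frac{16}{k\Lambda^C}\Big)^{1-\xi}O\Big(\frac{\Lambda^7}k\Big)^{\xi}\le\frac{\Lambda^{-40}}k .
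\end{equation}
This is the only use of almost linearity. We also have $\mu(A\cap B\ne\emptyset)=O(\Lambda^5/k)$. We now apply the comparison three times.

First, $\EE_\QQ Z\ge1-O(\eta)$ and $\EE_\QQ Z^2\le1+O(\eta)$. Hence $\EE_\QQ|Z-1|=O(\sqrt\eta)$.

Second, let $\tilde Z_t$ be $Z_t$ with $\phi_t$ replaced by the value it takes when $t$ is vacant. That value is $1+\min\{y_t,c_t\}/v_t\le2$, so $\tilde Z_t$ has mean exactly $z_t$ in the independent model. Outside $\mathcal I$, two items containing $t$ share no other test. Therefore
\begin{align*}
\EE_\QQ\tilde Z_t&\ge(1-O(\eta))z_t-2\mu(t\in A,\ A\cap B\ne\emptyset),\\
\EE_\QQ\tilde Z_t^2&\le(1+O(\eta))\Big(z_t^2+4\,\EE\big[\one_{\mathcal I}\one_{t\in A}\,e^{\xi r(X\cap A')}\big]\Big).
\end{align*}
We sum over $t$, using $\sum_tz_t\le2w$ and $z_t=O(\Lambda^2/k)$:
\[
\sum_t\EE_\QQ(\tilde Z_t-z_t)^2=O\Big(\frac{\eta\Lambda^5}k+\frac{\Lambda^{10}}{k^2}+wJ\Big)=O\Big(\frac{\Lambda^{-8}}k\Big).
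\]
By Cauchy--Schwarz and $m\le3k\Lambda$, we get $\sum_t\EE_\QQ|\tilde Z_t-z_t|=O(\Lambda^{-7/2})$.

Third, let $\delta$ be the $\PP$-probability of a rejection at step $j$, given the past. Then $\delta\le k\Lambda^{20}\sum_{u\ne t}Z_{ut}^2$, so $\EE_\QQ\delta=O(k\Lambda^{20}w^2J)=O(\Lambda^{-14})$.

For vacant $t$ we have $\tilde Z_t=Z_t$. Since $\rho_t\le z_t$,
\[
\sum_{t\in V_j}\max\{0,\rho_t-\nu_t\}\le\sum_t|\tilde Z_t-z_t|+2w|Z-1|+w\delta ,
\]
and the right side has $\QQ$-mean $O(\Lambda^{-7/2})$. The conditioning that defines $\QQ$ does not affect the coins of tests outside $B$. So the $\QQ$-expected number of borrowed tests over the whole run is at most $w+O(k\Lambda^{-7/2})$. Markov's inequality gives $\QQ(\mathcal E)\ge1/2$, and \eqref{eq:goal} follows from \eqref{eq:transfer}.

\noindent\textbf{Conclusion:} Apply \eqref{eq:goal} to $B=A\setminus H^*$, average over $A\sim\mu$, and use \eqref{eq:Hstar}. For some run in $\mathcal E$, at least $\frac n{12}\exp(-1-\frac m{es})$ surviving items have no test in $V_s\setminus H^*$. Let $S$ consist of $S_0$, the accepted items of this run, and one item from each test that is borrowed or lies in $H^*$. Then $|S|\le k$, and in the original matrix $N(S)$ covers all these items. By Lemma~\ref{lem:cond} there are fewer than $D$ of them. Hence
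\[
m\ge es(\Lambda-1-\ln12)=ek\Lambda-O(k).\qedhere
\]
\end{proof}

The matching construction is the usual random $q$-ary code, whose constant $e$ agrees with \cite{DVPS}. We need to check that one matrix serves all $d\le k$ at once.

\begin{theorem}\label{thm:upper}
For every $\Delta>1$ there is a matrix that $\Delta$-approximates $d$ and has
\[
m=\lceil ek\rceil\,h,\qquad h=\Big\lceil\frac{\Delta^2}{\Delta^2-1}\ln\frac{8en}D\Big\rceil,\qquad\omega(M)\le\frac3n+\frac{h^2}{k^2}.
\]
\end{theorem}
\begin{proof}
Take $h$ layers of $q=\lceil ek\rceil$ tests. Each item joins one uniformly random test in each layer, independently. No column is empty, so Lemma~\ref{lem:cond} holds for $S=\emptyset$.

For $1\le d\le k$ put $L=\lfloor\Delta^2d\rfloor+1$, so that $L-d\ge(1-\Delta^{-2})L$. There are at most $(2en/L)^L$ pairs $S\subset S'$ of sizes $d$ and $L$. For each pair, $N(S)$ covers $S'$ with probability at most $(d/q)^{h(L-d)}\le\big(\frac dk\cdot\frac D{8en}\big)^L$. The condition of Lemma~\ref{lem:cond} thus fails at size $d$ with probability at most
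\[
\Big(\frac{2en}{\Delta^2d}\cdot\frac dk\cdot\frac D{8en}\Big)^L=\Big(\frac D{4\Delta^2k}\Big)^L\le2^{-d-1}.
\]
These bounds sum to less than $1/2$. Also $\EE\,\omega(M)\le\frac1n+\frac{h^2}{2q^2}$, and $\omega(M)$ exceeds three times this with probability at most $1/3$.
\end{proof}

\begin{corollary}\label{cor}
Let $\Delta$ be bounded away from $1$, let $n/D\to\infty$, and let $k\ge\Lambda^{C+3}$. The least number $m$ of rows of an almost linear matrix that $\Delta$-approximates $d$ satisfies
\[
(e-o(1))\frac D{\Delta^2}\ln\frac nD\ \le\ m\ \le\ (e+o(1))\frac D{\Delta^2-1}\ln\frac nD .
\]
If also $\Delta\to\infty$, then $m=(e+o(1))\frac D{\Delta^2}\ln\frac nD$.
\end{corollary}
\begin{proof}
Here $h=O(\Lambda)$ and $n\ge ke^\Lambda$, so the matrix of Theorem~\ref{thm:upper} is almost linear. Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

\section{Defective Approximation with Output Noise}\label{sec:noise}

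We now allow arbitrary matrices and any $E\ge0$. Put $R=\log\frac{2n}D+\frac Ek\ge1$, so that $G=\max\{0,\log^*k-\log^*R\}$.

\begin{theorem}\label{thm:noise}
Fix $\Delta_0>1$. For all $\Delta\ge\Delta_0$, $\Delta^2<D\le n$ and $E\ge0$,
\[
m^*=\Theta\Big(\frac D{\Delta^2}\log\frac{2n}D+E\log_\Delta D+EG\Big),
\]
with constants that depend only on $\Delta_0$.
\end{theorem}

Note that $\log_\Delta D=\Theta(1+\log_\Delta k)$. The upper bound stacks error-correcting list-disjunct blocks of the kind studied in \cite{Ch,NPR}. Each block pays for the noise once, so the main question is how few blocks suffice. We first prove the form of block that we need.

\begin{lemma}\label{lem:block}
Let $d\ge1$ and $L$ be integers with $\Delta_0d\le L\le n$. There is a matrix with $O(d\log\frac{2n}L+E)$ rows in which $N(S)\cup F$ covers fewer than $L$ items whenever $|S|\le d$ and $|F|\le E$.
\end{lemma}
\begin{proof}
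It suffices to have $|N(S')\setminus N(S)|>E$ for all $S\subset S'$ of sizes exactly $d$ and $L$, since a smaller $S$ can be enlarged inside $S'$. Put $\ell=L-d$ and $b=\min\{d,\ell\}$. Use random layers as in Theorem~\ref{thm:upper}, now with $2^9d$ tests in each layer and with
\[
h=\Big\lceil\frac L\ell\log\frac{4en}L+\frac{4E}b\Big\rceil
\]
layers. Since $L/\ell$ and $d/b$ are bounded in terms of $\Delta_0$, the number of rows is as claimed.

Fix $S\subset S'$. Reveal the choices of $S$, and then the $\ell h$ choices of $S'\setminus S$ one at a time. Call a choice \emph{wasted} if it lands in an occupied test while its layer has at most $2d$ occupied tests. Given the past, this has probability at most $2^{-8}$.

Suppose $|N(S')\setminus N(S)|\le bh/4$. Then at least $h/2$ layers gain at most $b/2$ new tests, and each such layer has at least $\ell/2$ wasted choices. The probability of $\ell h/4$ or more wasted choices is at most $2^{\ell h}2^{-2\ell h}\le(4en/L)^{-L}$. There are at most $(2en/L)^L$ pairs. So for some matrix every pair gains more than $bh/4\ge E$ tests.
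\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\textbf{Construction:} Let $x_0=1$ and $x_{i+1}=x_i\min\{\Delta,2^{R\sqrt{x_i}}\}$. For each $i$ with $x_i\le k$, take the block of Lemma~\ref{lem:block} with
\[
d_i=\lfloor k/x_i\rfloor,\qquad L_i=\lfloor\Delta^2k/x_{i+1}\rfloor+1 .
\]
This is allowed because $\Delta d_i\le L_i\le D$. Add $E+1$ tests that contain every item, which handle $S=\emptyset$. If $1\le|S|\le k$, choose $i$ with $k/x_{i+1}<|S|\le k/x_i$. Block $i$ limits the number of covered items to $L_i-1\le\Delta^2|S|$. So Lemma~\ref{lem:cond} applies.

We have $\log\frac{2n}{L_i}\le\log\frac{4nx_{i+1}}D=O(R\sqrt{x_i})$, so block $i$ has $O(kR/\sqrt{x_i}+E)$ rows. The $x_i$ grow at least geometrically. The first terms therefore sum to $O(kR)=O(k\log\frac{2n}D+E)$.

It remains to count the blocks. At most $1+\log_\Delta k$ steps multiply $x$ by $\Delta$. Each of the remaining steps at least doubles $x$ and takes it to at least $2^{R\sqrt x}$. After eight such steps $x\ge\max\{256,R\}$. From then on any two of them take $x$ to at least $2^x$, because $2^{\sqrt x/2}\ge x$ for $x\ge256$. So there are $O(1+G)$ such steps, and the upper bound follows.

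\noindent\textbf{The first two terms of the lower bound:} Let $M$ satisfy Lemma~\ref{lem:cond}. Taking one item from each nonempty test gives a set whose tests cover all $n$ items. Hence $m>k$. As in \cite{AFM}, all $k$-sets with a given outcome lie inside one set of fewer than $D$ items, so $2^m\ge\binom nk/\binom Dk\ge(n/D)^k$. Together these give $m\ge\frac k2\log\frac{2n}D$.

Next take a chain $\emptyset=S_0\subset S_1\subset\cdots$ with $|S_{j+1}|=\lfloor\Delta^2|S_j|\rfloor+1$, continued as long as $|S_j|\le k$. By Lemma~\ref{lem:cond}, each step adds more than $E$ positive tests. Since $|S_j|\le(\Delta^2+1)^{j-1}$, we get
\[
m\ge(E+1)(1+\log_{\Delta^2+1}k)=\Omega(E\log_\Delta D).
\]

\noindent\textbf{The iterated logarithm:} We may assume that $G$ exceeds a large absolute constant and that $m\le EG$, since otherwise there is nothing left to prove. Put $\Gamma=GR$. Then $m/E\le\Gamma$ and $m/k\le\Gamma$. Also $E>k/G\ge\sqrt k$, because $m>k$ and $G\le\log^*k$. Write the number of items in test $t$ as $a_tn/k$.

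We claim that for every $x$ with $e^{\Gamma^4}\le x\le\sqrt k$, more than $E/2$ tests satisfy
\begin{equation}\label{eq:window}
\sqrt{\ln x}<a_t\le x^2 .
\end{equation}
The proof combines the random set of tests used for dispersers in \cite{RT} with the correlation argument of \cite{MT}.

Suppose the set $F_0$ of tests satisfying \eqref{eq:window} has size at most $E/2$. Let $F_1$ contain each test with probability $E/(4m)$, and let $S$ contain each item with probability $k/(2xn)$, all independently. A test with $a_t\le\sqrt{\ln x}$ lies in $F_1$ with probability at least $1/(4\Gamma)$. A test with $a_t>x^2$ lies in $N(S)$ with probability at least $1-e^{-a_t/(2x)}$.

Let $P_i$ be the probability that $N(S)\cup F_0\cup F_1$ covers item $i$. Harris's inequality gives
\[
\frac1n\sum_i\ln\frac1{P_i}\le\frac mk\max\Big\{\sqrt{\ln x}\,\ln(4\Gamma),\ \sup_{a>x^2}2ae^{-a/(2x)}\Big\}\le\frac12\ln x .
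\]
By Jensen's inequality, the expected fraction of covered items is at least $x^{-1/2}$. The probability that $|S|>k/x$ or $|F_1|>E/2$ is at most $e^{-k/(6x)}+e^{-E/12}\le1/x$. So some outcome has $|S|\le k/x$ and $|F_0\cup F_1|\le E$, and covers at least
\[
(x^{-1/2}-x^{-1})\,n\ \ge\ D/x\ >\ \Delta^2|S|
\]
items. This contradicts Lemma~\ref{lem:cond} and proves the claim.

Now let $u_0=\Gamma$ and $u_{i+1}=e^{u_i^4}$. The intervals \eqref{eq:window} for $x=u_1,u_2,\dots$ are disjoint. Since $e^{u^4}\le2^{2^u}$ for $u\ge20$, and $\Gamma\le2^{\max\{G,R\}}$, we have
\[
\log^*u_i\le2i+\log^*\Gamma\le2i+1+\log^*G+\log^*R .
\]
For $i\le\lceil G/4\rceil$ this is at most $\log^*k-2$, which implies $u_i\le\sqrt k$. The claim applies to each of these values of $x$, so $m\ge EG/8$.
\end{proof}

\noindent\textbf{Remark: Open Cases.} Almost linearity enters Theorem~\ref{thm:lower} only through \eqref{eq:J}. We do not know whether strongly overlapping tests can bring the constant below $e$. Theorem~\ref{thm:upper} gives $O(\frac D{\Delta-1}\log\frac{2n}D)$ tests as $\Delta\to1$, but our lower bounds do not match that dependence on $\Delta$. Finally, both constructions are probabilistic, and we make no claim about efficient decoding under noise.

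\end{document}
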